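# Half the Dimension Is Enough! Optimization for a Group When Each Member Can Only Make a Few Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Order Oracle asks a random member of a group which of two points is better. We let every member have an arbitrary smooth, strongly convex loss on $\mathbb R^d$. Comparisons then cannot determine the minimizer of the average loss, and the average of the individual minimizers is a minimax-optimal substitute. How many comparisons must *each member* make before this average can be found? We prove that the answer at high accuracy is exactly $\lfloor d/2\rfloor+1$. This many comparisons determine the whole distribution of the individual minimizers. With one fewer, no number of participants determines even their mean. For condition number $\kappa\ge4$, radius $R$ and accuracy $\varepsilon\le R/\kappa^2$, the answer is $\Theta(\min\{d,\sqrt\kappa\ln(R/\varepsilon)\})$. Thus the accelerated rate is optimal in this setting too, and it carries no factor of $d$.

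## 1 Introduction

Lobanov, Gasnikov and Krasnov [1] study the problem

$$\min_{x\in\mathbb R^d}\ \mathbb E_{f\sim P}\,f(x)\tag{1}$$

when the only access to a sampled function is the stochastic Order Oracle

$$\phi_f(x,y)=\operatorname{sign}[f(x)-f(y)].\tag{2}$$

Their example is a recipe designed for a group: $x$ lists the ingredients and $f$ is the loss of a random taster. Their method asks each taster one question. Its analysis treats tasters who differ by a random linear term.

Suppose instead that the tasters have unrelated losses. Multiplying one loss by a positive constant changes the solution of (1) and changes no answer, so (1) cannot be solved exactly [2, 3]. Each taster still has an *ideal point* $a(f)=\arg\min f$, and the group has an *average ideal point*

$$\bar a(P)=\mathbb E_{f\sim P}\,a(f).$$

One could find $\bar a$ by optimizing for each taster in turn. Counting transcripts shows that this takes $\Omega(d\log(1/\varepsilon))$ comparisons from each of them. A person can taste only a few samples, however, even when many people are available. This suggests the following question.

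> *How many comparisons must each individual make, if we may recruit as many individuals as we like?*

**Table 1.** Comparisons per individual. Here $\kappa=L/\mu$, $R$ bounds the ideal points, and $\varepsilon$ is the accuracy.

| Reference | Individual losses | Comparisons | Optimal? |
|---|---|---|---|
| [1, 4] | common function plus spherically symmetric linear noise; the target is the solution of (1) | $1$ | ✓ |
| [5] | Euclidean distance to an ideal point | $1$ | ✓ |
| [6], run on each individual | arbitrary smooth, strongly convex | $\tilde O(d\sqrt\kappa\ln\frac R\varepsilon)$ | ✗ |
| Theorem 4.1, small $\varepsilon$ | arbitrary smooth, strongly convex | $\lfloor d/2\rfloor+1$ | exactly |
| Theorem 5.1 | arbitrary smooth, strongly convex | $O(\min\{d,\sqrt\kappa\ln\frac R\varepsilon\})$ | up to a constant |

### 1.1 Our contributions

- We show that $\bar a$ approximates the solution of (1) with the best constant available to any comparison method (Theorem 3.1).
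- We prove that $k$ comparisons per individual determine $\bar a$ if and only if $k>d/2$. The same threshold holds for the law of the ideal point (Theorem 4.1). An explicit non-adaptive method attains it (Theorem 4.2).
- We determine the number of comparisons needed at a prescribed accuracy, up to an absolute constant (Theorem 5.1).

### 1.2 Main assumptions and notations

**Notation.** Norms are Euclidean, $\mathbb S$ is the unit sphere, and $\operatorname{sym}M=(M+M^\top)/2$. The gradient direction is $\nu_f(x)=\nabla f(x)/\|\nabla f(x)\|$, with $\nu_f(a(f))=0$. We fix known constants $0<\mu<L$ and $R>0$, and put $\kappa=L/\mu$.

**Assumption 1.1.** Each individual is a $\mu$-strongly convex function $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, $f(0)=0$ and $\|a(f)\|\le R$.

These functions form a compact metrizable space $\mathcal F$ under locally uniform convergence, and $a$ is continuous on it. A *population* is a Borel probability measure on $\mathcal F$.

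A *$k$-survey* draws finitely many independent individuals and calls (2) at most $k$ times for each. It may be randomized and adaptive, and it may return to earlier individuals. Let $k^*(\varepsilon)$ be the least $k$ for which some $k$-survey estimates $\bar a(P)$ within $\varepsilon$, with probability at least $2/3$, for every population $P$.

We write $P\equiv_kP'$ if the answers to every fixed list of $k$ comparisons have the same joint law under $P$ and $P'$.

### 1.3 Paper organization

Section 2 reviews related work. Section 3 connects $\bar a$ with problem (1). Section 4 gives the exact threshold, and Section 5 gives the accelerated bound. Sections 6 and 7 discuss the results and conclude. The proofs are in the appendices.

## 2 Related Works

**Algorithms with an Order Oracle.** Comparison methods for a single function include [1, 2, 7]. The recent method FOCUS [6] makes $O(d\sqrt\kappa\log(F_0/\varepsilon))$ comparisons to reduce the function gap from $F_0$ to $\varepsilon$. For the stochastic oracle, [4] refines the asymptotics of [1] under additive, spherically symmetric noise. The scaling obstruction for general populations appears in [2, 3].

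**Populations with few answers per person.** When all losses are Euclidean distances, a comparison tests whether the ideal point lies in a half-space. One comparison then determines its law by the Cramér–Wold theorem, and [5] studies estimation in this model. An unknown metric shared by all individuals is considered in [8]. For unrestricted rankings of finitely many candidates, [9] shows that rankings of proper subsets cannot determine the plurality winner. In our setting each individual has their own unknown, possibly non-quadratic, level sets. We know of no earlier determination of the required number of comparisons in this setting.

**Tools.** Inverting the hemispherical transform to recover a law from binary choices is established in econometrics [10, 11]. Polynomial differential operators are a known source of distinct measures with equal projections [12]; we use a bordered form of Cayley's determinant operator. Our statistic adapts Kronecker's integral for counting zeros. The quantitative lower bound combines the Harish-Chandra–Itzykson–Zuber formula [13] with the classical use of Chebyshev polynomials in optimization lower bounds [14].

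## 3 The Average Ideal Point

Let $x^*$ solve (1), and let $\sigma_*^2=\mathbb E\|\nabla f(x^*)\|^2$ measure the disagreement in the group.

**Theorem 3.1.** *Every population satisfies*

$$\|\bar a-x^*\|\le\frac{L-\mu}{2\mu L}\,\sigma_*.$$

*No method using (2) guarantees a smaller constant with probability $2/3$, even with unlimited comparisons per individual.*

This elementary fact is our reason for studying $\bar a$. It is proved in Appendix B.

## 4 The Exact Number of Comparisons

An ideal point solves $d$ equations, and a local comparison gives the sign of one directional derivative. One might therefore expect the threshold to be $d$.

**Theorem 4.1.** *Let $d\ge1$.*

1. *If $k>d/2$ and $P\equiv_kP'$, then $a(f)$ has the same law under $P$ and $P'$.*
2. *If $k\le d/2$, there are populations $P\equiv_kP'$ with $\bar a(P)\ne\bar a(P')$.*

*Consequently $k^*(\varepsilon)\le\lfloor d/2\rfloor+1$ for all $\varepsilon>0$, with equality for all sufficiently small $\varepsilon$.*

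The factor one half comes from the symmetry of the Hessian. To learn on which side of a hyperplane $a(f)$ lies, it suffices to know the sign of the normal derivative at the minimizer of $f$ on that hyperplane. This sign can be written as an integral involving a Hessian determinant of order $d-1$. That determinant is a sum of terms, each of which uses only $\lfloor d/2\rfloor$ Hessian–vector products. For example, a symmetric $2\times2$ matrix satisfies

$$\det A=\tfrac12A_{11}^2+\tfrac12A_{22}^2-A_{12}^2-\tfrac12\big\langle(1,1),A(1,-1)\big\rangle^2.$$

Different terms can be measured on different people. Each term needs gradient directions at $\lfloor d/2\rfloor+1$ nearby points, and in expectation each direction costs one comparison.

Algorithm 1 implements this idea for $d\ge2$. Put $l=\lfloor d/2\rfloor$. The finitely many coefficients $c_i$, vectors $u_{ij}\perp e$ and weights $w_i$ are constructed in Appendix C. They do not depend on the population.

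> **Algorithm 1. Half-dimension survey**
>
> **Input:** parameters $\eta,\gamma>0$ and a sample size. Set $\delta=\eta^2$.
>
> For each coordinate vector $e$:
>
> 1. Set $Z=\{x:|\langle x,e\rangle|\le R,\ \|x\|\le4\kappa R\}$.
> 2. For each $i$, repeat the following with fresh individuals $f$. Draw $x_0\in Z$ and $\theta_0,\dots,\theta_l\in\mathbb S$ independently and uniformly, and put $x_j=x_0+\delta u_{ij}$ for $1\le j\le l$. Record
> $$X_i=\operatorname{vol}(Z)\,w_i(\theta_0,\dots,\theta_l)\prod_{j=0}^l\phi_f(x_j+\gamma\theta_j,\,x_j-\gamma\theta_j).$$
> 3. Estimate $\langle\bar a,e\rangle$ by $-\frac12\sum_ic_i\bar X_i$, where $\bar X_i$ is the sample mean.

**Theorem 4.2.** *Let $d\ge2$, and suppose also that all individuals have $M$-Lipschitz Hessians. With suitable parameters, Algorithm 1 estimates $\bar a$ within $\varepsilon\le1$, with probability at least $2/3$, from $O(\varepsilon^{-32d^2})$ individuals. The constant depends only on $d,\mu,L,R,M$.*

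In fixed dimension, the fewest possible questions per person are therefore compatible with a polynomial number of people. Both theorems are proved in Appendix C.

## 5 Accelerated Method

In high dimension, a prescribed accuracy can be reached with far fewer than $d/2$ comparisons.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $d\ge1$, $\kappa\ge4$ and $0<\varepsilon\le R/\kappa^2$,*

$$\frac1{18}\min\Big\{d,\sqrt\kappa\ln\frac R\varepsilon\Big\}\ \le\ k^*(\varepsilon)\ \le\ C\min\Big\{d,\sqrt\kappa\ln\frac R\varepsilon\Big\}.$$

The upper bound uses a method that sees rounded gradient directions. The survey does not run this method on any individual. It recovers the *law* of the method's output, at a cost of two comparisons per direction query.

Algorithm 2 is one phase of that method, in units where $L=1$. It uses Nesterov's coupling [15] with no line search. The damping in line 3 is adapted from the rank-one rescaling in FOCUS [6].

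> **Algorithm 2. Halving the function gap from directions**
>
> **Input:** $x$ with $f(x)-\min f\le D\le\frac12$, and $z$ with $\|z-a(f)\|\le1$.
>
> Set $N=\lceil114/\sqrt D\rceil$, $\lambda=N^{-1/2}$ and $\tau=20/N$. Repeat $N$ times:
>
> 1. Set $y=(x+\tau z)/(1+\tau)$.
> 2. If $\nu_f(y)=0$, return $y$. Otherwise let $v\in\mathbb S$ be a rounding of $\nu_f(y)$.
> 3. Set $b=\max\{\langle v,y-z\rangle,0\}$ and $z\leftarrow z-\dfrac{\lambda^2}{\lambda+b}\,v$.
> 4. Replace $x$ by the better of $x$ and $y-8\tau\lambda v$.
>
> **Return:** $x$.

The proof of Theorem 5.1 is in Appendix D.

## 6 Discussion

Theorems 4.1 and 5.1 also hold for estimating the law of $a(f)$ in the Wasserstein distance $W_1$. The upper-bound proofs control that distance, and it dominates the distance between means. Both lower bounds remain valid if the oracle returns the number $f(x)-f(y)$ instead of its sign.

Our results optimize the number of comparisons per individual, and they do not optimize the number of individuals. Outside Theorem 4.2, we show only by compactness that a finite sample suffices, uniformly over populations. The exponent in Theorem 4.2 is too large for practice. The trade-off between the two resources remains open.

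## 7 Conclusion

The average ideal point is a minimax-optimal answer to the stochastic Order Oracle problem for a general population. Finding it to arbitrary accuracy takes exactly $\lfloor d/2\rfloor+1$ comparisons per individual. At a prescribed accuracy, the required number follows the accelerated rate until it reaches the order of this threshold.

# Appendix

## A Auxiliary Results

### A.1 Surveys and equivalent populations

**Lemma A.1.**

(a) *If $P\equiv_kP'$ and $\|\bar a(P)-\bar a(P')\|>2\varepsilon$, then $k^*(\varepsilon)>k$.*

(b) *If every pair $P\equiv_kP'$ has $\|\bar a(P)-\bar a(P')\|<\varepsilon$, then $k^*(\varepsilon)\le k$.*

*Proof.* (a) Fix the survey's random seed. The probability of a transcript is a product over individuals. Each factor is the probability of specified answers to at most $k$ specified questions. The output therefore has the same law under $P$ and $P'$, while the two success events are disjoint.

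(b) For a rational box $B\subset\mathbb R^{2d}$, let $u_B(f)$ be the average of $\phi_f$ over $B$. The set $\{(x,y):f(x)=f(y)\}$ is null, so $u_B$ is continuous on $\mathcal F$. Enumerate the moments $\mathbb E_P\prod_{i\le j}u_{B_i}(f)$, $j\le k$, as $M_1(P),M_2(P),\dots$. Each is weakly continuous in $P$. Each is also the mean of a bounded variable observable with $k$ comparisons.

We claim that equality of all these moments implies $P\equiv_kP'$. It gives equality of $\mathbb E\prod_{i\le j}\phi_f(x_i,y_i)$ for almost every tuple of points. Ties have probability zero for almost every tuple. Hence the probabilities of $\{f(x_i)>f(y_i)\ \forall i\le j\}$ agree almost everywhere.

Now take any tuple with $x_i\ne y_i$. Choose tuples at which this agreement holds within distance $t^2$ of $(x_i+t(x_i-y_i),y_i)_i$, and let $t\downarrow0$. If $f(x_i)\ge f(y_i)$, strict convexity gives $\langle\nabla f(x_i),x_i-y_i\rangle>0$. The indicators therefore converge to that of $\{f(x_i)\ge f(y_i)\ \forall i\le j\}$, so these probabilities agree everywhere. Every function of $\phi_f(x,y)$ is a linear combination of $1$, $\mathbf 1\{f(x)\ge f(y)\}$ and $\mathbf 1\{f(y)\ge f(x)\}$. The claim follows.

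The pairs with $\|\bar a(P)-\bar a(P')\|\ge\varepsilon$ form a compact set, and each such pair differs in some moment. So there is an $n$ with $\max_{i\le n}|M_i(P)-M_i(P')|>1/n$ throughout this set. Estimate $M_1,\dots,M_n$ within $1/(2n)$, with probability at least $2/3$. Return $\bar a(\hat P)$ for any population $\hat P$ that fits the estimates within $1/(2n)$. ∎

The same proof applies to the law of $a(f)$ with the distance $W_1$.

### A.2 From comparisons to gradient directions

Let $d\ge2$, and let $\theta$ be uniform on $\mathbb S$. We use the following fact [10, 11]. The operator $w\mapsto\mathbb E_\theta[w(\theta)\operatorname{sign}\langle\cdot,\theta\rangle]$ multiplies spherical harmonics of odd degree $q$ by a number of modulus at least $c_dq^{-d/2}$, where $c_d>0$.

Call a function on $\mathbb S^j$ *multi-odd* if it is odd in each argument separately. We set it to zero when an argument is zero.

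**Lemma A.2.**

(a) *For every smooth multi-odd $\Phi$ there is a function $w$ with $\|w\|_{L^2}\le C_{d,j}\|\Phi\|_{C^{2jd}}$ and*

$$\Phi(\nu_1,\dots,\nu_j)=\mathbb E_{\theta_1,\dots,\theta_j}\Big[w(\theta_1,\dots,\theta_j)\prod_i\operatorname{sign}\langle\nu_i,\theta_i\rangle\Big].$$

(b) *Let $P\equiv_kP'$, let $\Phi$ be bounded, Borel and multi-odd on $\mathbb S^j$, and let $h(f)$ be a function of the answers to $k-j$ fixed comparisons. Then $\mathbb E[h(f)\,\Phi(\nu_f(x_1),\dots,\nu_f(x_j))]$ is the same under $P$ and $P'$, for any points $x_1,\dots,x_j$.*

*Proof.* (a) Expand $\Phi$ in products of odd harmonics and divide by the multipliers. The resulting $w$ has norm at most $C\|\prod_i(1-\Delta_i)^d\Phi\|_{L^2}$, where $\Delta_i$ is the spherical Laplacian in argument $i$. Both sides of the identity are continuous, so it holds everywhere.

(b) By strict convexity,

$$\tfrac12[\phi_f(x+t\theta,x)-\phi_f(x-t\theta,x)]\longrightarrow\operatorname{sign}\langle\nabla f(x),\theta\rangle\qquad(t\downarrow0).$$

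Expanding the product and using dominated convergence shows that $\mathbb E[h\prod_i\operatorname{sign}\langle\nu_f(x_i),\theta_i\rangle]$ agrees under the two populations. Part (a) and Fubini's theorem give the assertion for smooth $\Phi$. Thus the two $h$-weighted laws of the directions coincide after antisymmetrization in each argument. This gives the assertion for Borel $\Phi$. ∎

## B Proof of Theorem 3.1

Put $u=x^*-a(f)$ and $g=\nabla f(x^*)$. Smoothness and strong convexity give $(\mu+L)\langle g,u\rangle\ge\mu L\|u\|^2+\|g\|^2$ [15, Theorem 2.1.12]. Equivalently,

$$\Big\|u-\frac{L+\mu}{2\mu L}\,g\Big\|\le\frac{L-\mu}{2\mu L}\|g\|.$$

Taking expectations and using $\mathbb Eg=0$ proves the bound.

For sharpness, let $e$ be a unit vector. Give probability $1/2$ to each of $\frac\mu2\|x+Re\|^2$ and $\frac L2\|x-Re\|^2$, up to additive constants. Then

$$x^*=\frac{L-\mu}{L+\mu}Re,\qquad\sigma_*=\frac{2\mu LR}{L+\mu},\qquad\|x^*\|=\frac{L-\mu}{2\mu L}\sigma_*.$$

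Exchanging the two curvatures preserves every answer and $\sigma_*$, and it replaces $x^*$ by $-x^*$. ∎

## C Proofs for the Exact Threshold

For $d=1$, one comparison determines $\mathbb E\operatorname{sign}f'(t)=\mathbb E\operatorname{sign}(t-a(f))$, by the limit in the proof of Lemma A.2. This gives the law of $a(f)$, while zero comparisons give nothing. From now on let $d\ge2$, $r=d-1$ and $l=\lfloor d/2\rfloor$, so that $2l\ge r$.

### C.1 Splitting a symmetric determinant

**Lemma C.1.** *There are finitely many $c_i\in\mathbb R$ and $u_{ij},v_{ij}\in\mathbb R^r$, with $u_{i1}\ne0$, such that*

$$Q(A):=\sum_ic_i\Big(\sum_{j=1}^l\langle v_{ij},Au_{ij}\rangle\Big)^r$$

*equals $\det A$ for every symmetric $r\times r$ matrix $A$.*

*Proof.* Let $\mathcal O$ be the open set of symmetric matrices with $\lceil r/2\rceil$ positive and $\lfloor r/2\rfloor$ negative eigenvalues. By the spectral theorem, each $B\in\mathcal O$ has the form

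$$B=\sum_{j=1}^l(p_jp_j^\top-q_jq_j^\top)=\sum_{j=1}^l\operatorname{sym}\big((p_j+q_j)(p_j-q_j)^\top\big),$$

with $p_1+q_1\ne0$. So $\operatorname{tr}(BA)=\sum_j\langle p_j-q_j,A(p_j+q_j)\rangle$ for symmetric $A$.

Suppose a linear functional on homogeneous polynomials of degree $r$ annihilates $A\mapsto\operatorname{tr}(BA)^r$ for every $B\in\mathcal O$. Its value is a polynomial in $B$, so it does so for every symmetric $B$. By polarization the functional is zero. These powers therefore span all homogeneous polynomials of degree $r$, including the determinant. ∎

### C.2 A statistic that detects a half-space

Fix a unit vector $e$ and identify $e^\perp$ with $\mathbb R^r$. For $\langle\nu,e\rangle\ne0$, define the slope $p(\nu)=\nu_\perp/\langle\nu,e\rangle$, where $\nu_\perp$ is the projection onto $e^\perp$. Fix three smooth functions:

- a probability density $\rho$ supported in the unit ball of $\mathbb R^r$;
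- a cutoff $\chi$ supported in that ball and equal to $1$ on the ball of radius $1/2$;
- a function $\omega:\mathbb R\to[-1,1]$ with $\omega(t)=\operatorname{sign}t$ for $|t|\ge1$.

Let $0<\eta\le1/(10\kappa)$ and $0<\delta\le1$. Writing $p_j=p(\nu_j)$, set

$$\Phi_i(\nu_0,\dots,\nu_l)=\frac{\rho(p_0/\eta)}{\eta^r}\ \prod_{j=0}^l\big[\chi(p_j)\operatorname{sign}\langle\nu_j,e\rangle\big]\ \ \omega\Big(\frac{\langle u_{i1},p_1-p_0\rangle}{\delta^2}\Big)^{l+r}\Big(\sum_{j=1}^l\Big\langle v_{ij},\frac{p_j-p_0}\delta\Big\rangle\Big)^r.$$

Extended by zero, $\Phi_i$ is smooth on $\mathbb S^{l+1}$. It is multi-odd because $p$ is even. Let $w_i$ be its weight from Lemma A.2(a).

On the hyperplane $H_t=\{x:\langle x,e\rangle=t\}$, define

$$J(f,t)=\sum_ic_i\int_{H_t}\Phi_i\big(\nu_f(x),\nu_f(x+\delta u_{i1}),\dots,\nu_f(x+\delta u_{il})\big)\,dx.$$

In the rest of Appendix C, constants may depend on $d,\mu,L,R$, and on $M$ when it is assumed.

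**Lemma C.2.** *Let $s=\operatorname{sign}(t-\langle a(f),e\rangle)$.*

(a) *The integrals of the absolute values of the integrands are bounded uniformly in $f,t,\eta,\delta$.*

(b) *$\lim_{\delta\to0}J(f,t)=s+O(\eta)$.*

(c) *If $\nabla^2f$ is $M$-Lipschitz, $\delta=\eta^2$ and $\eta\le|t-\langle a(f),e\rangle|\le2R$, then $J(f,t)=s+O(\eta)$.*

*Proof.* On $H_t$, write $g=(\nabla f)_\perp$ and $h=\langle\nabla f,e\rangle$. The map $g$ is the gradient of $f|_{H_t}$, so it is a bi-Lipschitz bijection onto $\mathbb R^r$. Almost everywhere it has a symmetric derivative $A$ with $\mu I\preceq A\preceq LI$.

Let $x_t$ be the zero of $g$, and put $h_0=h(x_t)$ and $a=a(f)$. Then

$$h_0\,(t-\langle a,e\rangle)=\langle\nabla f(x_t),x_t-a\rangle\ge\max\{\mu\|x_t-a\|^2,\ h_0^2/L\}.$$

Also $|h(x)-h_0|\le L\|x-x_t\|$ and $\|g(x)\|\ge\mu\|x-x_t\|$. Hence

$$\operatorname{sign}h_0=s,\qquad\mu|t-\langle a,e\rangle|\le|h_0|\le L|t-\langle a,e\rangle|,\qquad|h-h_0|\le\kappa\|g\|.\tag{3}$$

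An integrand can be nonzero only if $h\ne0$ and $\|g\|\le\eta|h|$. By (3), this forces $|h-h_0|\le|h|/10$. If $h_0=0$ there is no such point, and $J=0=s$.

Otherwise the integrands are supported in

$$W=\{x\in H_t:\|g(x)\|\le2\eta|h_0|\},$$

which has volume $O((\eta|h_0|)^r)$. On $W$ we have $|h-h_0|\le2\kappa\eta|h_0|$, and the slope $p=g/h$ satisfies $\|p\|\le3\eta$.

(a) The slope is Lipschitz on $\{\nu\in\mathbb S:\|p(\nu)\|\le1\}$. For $x\in W$,

$$\|\nu_f(x+\delta u)-\nu_f(x)\|\le\frac{2L\delta\|u\|}{\|\nabla f(x)\|}=O(\delta/|h_0|).$$

Each integrand is therefore $O((\eta|h_0|)^{-r})$, which proves (a).

(b) At almost every point of $W$, the derivative of $p$ along $H_t$ is

$$Dp=\frac{A-p\,(\nabla h)^\top}h=\frac{A+O(\eta)}{h_0}.$$

Since $3\eta L<\mu$, the number $\langle u_{i1},Dp\,u_{i1}\rangle$ is nonzero and has sign $s$. As $\delta\to0$, the factor $\omega$ and each of the $l+1$ square brackets tend to $s$. By Lemma C.1, the weighted sum of the integrands tends to

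$$s^{2l+r+1}\,\frac{\rho(p/\eta)}{\eta^r}\,Q(Dp)=s\,\rho(p/\eta)\,\frac{\det A+O(\eta)}{(\eta|h_0|)^r}.$$

The bound in (a) permits dominated convergence. Substitute $q=g/(\eta h_0)$. This bi-Lipschitz map sends $W$ onto the ball of radius $2$, with absolute Jacobian $\det A/(\eta|h_0|)^r$. Since $p/\eta=q+O(\eta)$, the integral equals $s\int\rho+O(\eta)$.

(c) By (a), we may assume that $\eta$ is below a small constant. By (3), $\mu\eta\le|h_0|\le2LR$, so $\delta/|h_0|=O(\eta)$. On each segment $[x,x+\delta u_{ij}]$ with $x\in W$, it follows that $h=h_0(1+O(\eta))$ and $p=O(\eta)$. On these segments $Dp$ has Lipschitz constant $O(h_0^{-2})$. Hence

$$\frac{p_j-p_0}\delta=\frac{Au_{ij}+O(\eta)}{h_0}.$$

Every square bracket equals $s$. The argument of $\omega$ has sign $s$ and modulus $\Omega(1/\delta)$, so that factor also equals $s$. The computation in (b) now applies without a limit. ∎

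### C.3 Proof of Theorem 4.1, part 1

Here $k\ge l+1$. By Lemmas A.2(b) and C.2(a) and Fubini's theorem, $\mathbb E_PJ(f,t)=\mathbb E_{P'}J(f,t)$. Let $\delta\to0$ and then $\eta\to0$. Lemma C.2 shows that $\mathbb E\operatorname{sign}(t-\langle a(f),e\rangle)$ agrees for all $t$ and $e$. Thus every one-dimensional projection of $a(f)$ has the same law under the two populations. The Cramér–Wold theorem completes the proof. ∎

### C.4 Proof of Theorem 4.1, part 2

**Equal answers.** Consider the quadratics

$$f_{A,b}(x)=\tfrac12\langle x,Ax\rangle-\langle b,x\rangle,\qquad\mu I\prec A\prec LI,\quad\|b\|<\mu R.$$

Take $k$ pairs $(x_j,y_j)$ and real coefficients $\lambda_j$. Put $e_j=\lambda_j(x_j-y_j)$ and $m_j=(x_j+y_j)/2$. Then

$$\sum_j\lambda_j\,[f_{A,b}(x_j)-f_{A,b}(y_j)]=\operatorname{tr}(BA)-\langle\theta,b\rangle,$$

where $B=\sum_j\operatorname{sym}(e_jm_j^\top)$ and $\theta=\sum_je_j$. The matrix

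$$\begin{pmatrix}B&\theta/2\\\theta^\top/2&0\end{pmatrix}=\sum_{j=1}^k\operatorname{sym}\left[\binom{e_j}0\binom{m_j}1^{\!\top}\right]$$

has order $d+1$ and rank at most $2k\le d$. Its determinant vanishes, which means

$$\theta^\top\operatorname{adj}(B)\,\theta=0.\tag{4}$$

Let $\partial_A$ be the gradient on symmetric matrices for the trace inner product. Define the constant-coefficient operator

$$\mathcal D=\sum_{i,j}\operatorname{adj}(\partial_A)_{ij}\,\partial_{b_i}\partial_{b_j}.$$

Choose a smooth function $\psi(A,b)=\psi_1(A)\psi_2(b)$ with compact support in the parameter set. Take $\psi_1\ge0$ nonzero, and $\psi_2(b)=b_d^2/2$ near $b=0$.

The Fourier transform of $\mathcal D\psi$ at $(B,-\theta)$ contains the left side of (4) as a factor. So the image of the signed measure $\mathcal D\psi\,dA\,db$ under any $k$ differences $f(x_j)-f(y_j)$ has zero Fourier transform, and hence is zero. In particular, the total mass is zero. We show next that the measure itself is nonzero. Its normalized positive and negative parts then give populations $P\equiv_kP'$.

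**Different ideal points.** The image of the signed measure under $a=A^{-1}b$ has the continuous density $\int\det A\cdot(\mathcal D\psi)(A,Aa)\,dA$. Let $A'$ be the leading $(d-1)\times(d-1)$ block of $A$. At $a=0$, the density is

$$\int\det A\cdot\det(\partial_{A'})\psi_1\,dA=(-1)^{d-1}\int\psi_1\cdot\det(\partial_{A'})\det A\,dA.$$

Now $\det A$ is $A_{dd}\det A'$ plus terms of degree $d-2$ in $A'$, and the operator annihilates those terms. Also $\det(\partial_{A'})\det A'$ is a positive constant. Indeed, in orthonormal coordinates, every nonzero real homogeneous polynomial $q=\sum q_\alpha x^\alpha$ satisfies $q(\partial)q=\sum\alpha!\,q_\alpha^2>0$. Since $A_{dd}>0$, the density is nonzero at the origin. Thus there is a $g\in C_c^\infty(\mathbb R^d)$ with $\mathbb E_Pg(a)\ne\mathbb E_{P'}g(a)$.

**Different means.** If the means already differ, we are done. Otherwise let $\Psi(x)=x+t\,g(x)e$, where $e$ is a unit vector and $t>0$ is small. This is a diffeomorphism, equal to the identity outside a compact set, and it tends to the identity in $C^2$ as $t\to0$.

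Replace each $f$ by $f\circ\Psi^{-1}-f(\Psi^{-1}(0))$. The parameters $(A,b)$ range over a compact subset of the open parameter set, so for small $t$ the new functions satisfy Assumption 1.1. Comparisons of the new functions are comparisons of the old ones at transformed points. The populations therefore remain $k$-equivalent. The ideal points become $\Psi(a)$, whose means differ by $t(\mathbb E_Pg(a)-\mathbb E_{P'}g(a))e\ne0$.

The statement about $k^*(\varepsilon)$ follows from the two parts and Lemma A.1. ∎

### C.5 Proof of Theorem 4.2

For $|t|\le R$, (3) gives $\|x_t-a\|\le|h_0|/\mu\le2\kappa R$. Every $x\in W$ satisfies $\|x-x_t\|\le2\eta|h_0|/\mu\le R$. Hence $W\subset Z$.

First replace each comparison in Algorithm 1 by $\operatorname{sign}\langle\nabla f(x_j),\theta_j\rangle$. By Lemma A.2(a), the estimator then has expectation

$$-\tfrac12\,\mathbb E\int_{-R}^RJ(f,t)\,dt=\langle\bar a,e\rangle+O(\eta).$$

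Here we used Lemma C.2(c) outside an interval of length $2\eta$, Lemma C.2(a) inside it, and $\int_{-R}^R\operatorname{sign}(t-u)\,dt=-2u$ for $|u|\le R$.

The definition of $\Phi_i$ gives $\|\Phi_i\|_{C^m}=O((\eta\delta^2)^{-r-m})$. Since $\delta=\eta^2$ and $l+1\le d$, Lemma A.2(a) yields $\mathbb EX_i^2=O(\eta^{-30d^2})$.

An actual comparison differs from its replacement only if $|\langle\nabla f(x_j),\theta_j\rangle|\le L\gamma$. Because $\|\nabla f(x)\|\ge\mu\|x-a\|$, the probability of this event tends to zero with $\gamma$, uniformly in $f$. By the Cauchy–Schwarz inequality, a small enough $\gamma$ adds at most $\eta$ to the bias.

Finally, take $\eta$ to be a small constant times $\varepsilon$. By Chebyshev's inequality, $O(\varepsilon^{-2-30d^2})$ individuals suffice for all $d$ coordinates. ∎

## D Proof of Theorem 5.1

### D.1 Upper bound

Theorem 4.1 gives $k^*(\varepsilon)\le d$. It remains to prove the other bound for $d\ge2$.

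**One phase.** In Algorithm 2, write $a=a(f)$ and $F=f-\min f$. The value $F(x)$ never increases, so $\|x-a\|\le\sqrt\kappa$. Also $\|z-a\|\le1+\sqrt N$. All distances among $y,z,a$ are therefore at most $B=2(1+\sqrt N+\sqrt\kappa)$.

Round directions using a finite Borel partition of $\mathbb S$ into cells of diameter at most $\lambda/(2B)$, with one fixed representative per cell. Replacing $\nu=\nu_f(y)$ by $v$ changes an inner product with any difference of $y,z,a$ by at most $\lambda/2$. Moreover $\langle\nu,v\rangle\ge1/2$.

We claim that the output satisfies $F\le D/2$. Suppose it does not, so that $F(x)>D/2$ throughout. In each iteration, before $z$ is updated, put

$$u=\frac\lambda{\lambda+b}\langle v,z-a\rangle.$$

The update satisfies $\|z^+-a\|^2\le\|z-a\|^2-2\lambda u+\lambda^2$. Summing shows that the average of $u$ is at most $\lambda$. Since $\langle\nu,y-a\rangle\ge0$, we have $\langle v,z-a\rangle\ge-\lambda/2-b$, and so $u\ge-\lambda$. At least half the iterations must therefore have $u\le3\lambda$, that is,

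$$\langle v,z-a\rangle\le3(\lambda+b).$$

Consider such an iteration, and put $E=\langle\nu,z-y\rangle+\frac14\langle\nu,y-a\rangle$. If $b=0$, then $E\le\langle\nu,z-a\rangle\le4\lambda$. If $b>0$, then $\langle v,z-y\rangle=-b$ and $\langle v,y-a\rangle\le3\lambda+4b$, which again gives $E\le4\lambda$.

Let $G=\|\nabla f(y)\|$. Since $y-x=\tau(z-y)$, convexity gives

$$F(y)\le F(x)+G\tau\langle\nu,z-y\rangle,\qquad F(y)\le G\langle\nu,y-a\rangle.$$

Adding these with weights $1$ and $\tau/4$ yields $(1+\tau/4)F(y)\le F(x)+4G\tau\lambda$. Using smoothness and $\tau\le1$, we obtain

$$F(y-8\tau\lambda v)\le F(y)-4G\tau\lambda+32\tau^2\lambda^2\le\Big(1-\frac\tau5\Big)F(x)+\frac{32\tau^2}N.$$

Because $DN^2\ge12800$, the last term is at most $\tau D/20$. Each such iteration therefore decreases $F(x)$ by at least $\tau D/20$. The total decrease is at least $N\tau D/40=D/2$, a contradiction.

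**Restarts.** Suppose $\|x^0-a\|\le1$, so that $F(x^0)\le1/2$. Run phases with $D=\frac12,\frac14,\dots$ while $D>1/(8\kappa)$, resetting $z=x^0$ each time. After $O(\sqrt\kappa)$ iterations we have $F(x)\le1/(8\kappa)$, and hence $\|x-a\|\le1/2$. Start from the origin with radius $R$, and rescale after each halving. In $T=O(\sqrt\kappa\ln(R/\varepsilon))$ iterations this produces a point $\hat a(f)$ within $\varepsilon/4$ of $a(f)$.

**The law of the output.** The whole method is a finite decision tree with fixed query points at its nodes. Every rounding cell $C$ is disjoint from $-C$. With the odd function $o_C=\mathbf 1_C-\mathbf 1_{-C}$, we have

$$\mathbf 1_C=\tfrac12(o_C+o_C\cdot o_C),\qquad\mathbf 1_{\{0\}}=1-\sum_C\mathbf 1_C.$$

The indicator of reaching a leaf is thus a linear combination of products. Each product contains at most $2T$ odd functions of gradient directions and at most $T$ functions of single answers. By Lemma A.2(b), if $P\equiv_{3T}P'$, then $\hat a$ has the same law under both. Consequently $\|\bar a(P)-\bar a(P')\|\le\varepsilon/2$, and Lemma A.1(b) gives $k^*(\varepsilon)\le3T$. ∎

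### D.2 Lower bound

We use the Harish-Chandra–Itzykson–Zuber formula [13]. Let $U$ be a Haar-distributed $n\times n$ unitary matrix. Let $B$ and $\Lambda$ be Hermitian, with simple spectra $\beta$ and $\lambda$. Then

$$\mathbb E\exp\operatorname{tr}(BU\Lambda U^*)=c_n\,\frac{\det[e^{\beta_i\lambda_j}]}{V(\beta)V(\lambda)},$$

where $V$ is the Vandermonde determinant and $c_n$ depends only on $n$.

**Lemma D.1.** *Let $n=2k+1\le d/2$ and $\alpha=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. There are populations $P_+\equiv_kP_-$ with*

$$\|\bar a(P_+)-\bar a(P_-)\|=\frac{2R}{n\sqrt\kappa\,\sinh(n\alpha)}.$$

*Proof.* Put $h=(L-\mu)/2$. For $0\le j\le n$, take the Chebyshev nodes and divided-difference weights

$$t_j=\frac{L+\mu}2+h\cos\frac{j\pi}n,\qquad\pi_j=\prod_{i\ne j}(t_j-t_i)^{-1}.$$

The weights sum to zero, and $\pi_j$ has sign $(-1)^j$. Let $S=\sum_j|\pi_j|$, and let $\Lambda_j$ be the diagonal matrix of all nodes except $t_j$.

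Under $P_+$ choose an even $j$, and under $P_-$ an odd $j$, with probability $2|\pi_j|/S$. Put $A=U\Lambda_jU^*$. On $\mathbb R^d=\mathbb C^n\times\mathbb R^{d-2n}$, define

$$f(z,x')=\tfrac12z^*Az-\mu R\operatorname{Re}z_1+\tfrac\mu2\|x'\|^2.$$

This function satisfies Assumption 1.1. Its ideal point is $(\mu RA^{-1}e_1,0)$, where $e_1$ is the first coordinate vector.

A linear combination of its values at $2k$ points equals $\operatorname{tr}(BA)$ plus a deterministic constant, where $B$ is Hermitian of rank at most $n-1$. Suppose first that $B$ has simple spectrum. The quotient $\pi_j/V((t_i)_{i\ne j})$ is $(-1)^j$ times a number independent of $j$. By the formula above, $\mathbb E_{P_+}e^{\operatorname{tr}(BA)}-\mathbb E_{P_-}e^{\operatorname{tr}(BA)}$ is proportional to

$$\sum_{j=0}^n(-1)^j\det[e^{\beta_it_m}]_{1\le i\le n,\ m\ne j}.$$

This is the determinant obtained by adding a row of ones to the $n\times(n+1)$ matrix $[e^{\beta_it_m}]$. One $\beta_i$ is zero, so two rows coincide and the determinant vanishes. By continuity, the same holds for every singular Hermitian $B$. The values at any $2k$ points thus have the same joint law under both populations, and $P_+\equiv_kP_-$.

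Unitary invariance gives $\mathbb E_UA^{-1}=\frac1n\big(\sum_it_i^{-1}-t_j^{-1}\big)I$. The divided difference of $1/t$ is $\sum_j\pi_j/t_j=(-1)^n/\prod_jt_j$. The distance between the two means is therefore

$$\frac{2\mu R}{nS\prod_jt_j}.$$

Applying the divided difference to the Chebyshev polynomial $T_n\big((t-\frac{L+\mu}2)/h\big)$ gives $S=2^{n-1}h^{-n}$. Since $(L+\mu)/2=h\cosh\alpha$, the product formula for these nodes gives

$$\prod_jt_j=2^{1-n}h^{n+1}\sinh\alpha\,\sinh(n\alpha).$$

Finally, $h\sinh\alpha=\sqrt{\mu L}$, which yields the stated distance. ∎

Now let $k=k^*(\varepsilon)$, which is at least $1$ because $\varepsilon<R$. Suppose that

$$n=2k+1\le\min\Big\{\frac d2,\ \frac{\sqrt\kappa}6\ln\frac R\varepsilon\Big\}.$$

For $\kappa\ge4$ we have $\alpha\le2.2/\sqrt\kappa$. With $u=n/\sqrt\kappa$, it follows that

$$n\sqrt\kappa\,\sinh(n\alpha)<\tfrac12\kappa u\,e^{2.2u}\le\kappa e^{3u}\le\kappa\sqrt{R/\varepsilon}\le R/\varepsilon.$$

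The means in Lemma D.1 are then more than $2\varepsilon$ apart, contradicting Lemma A.1(a). Hence $3k\ge2k+1>\frac16\min\{d,\sqrt\kappa\ln(R/\varepsilon)\}$, as required. ∎
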